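\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\Yb}{\boldsymbol{Y}}
\newcommand{\Gb}{\boldsymbol{G}}
\newcommand{\Vb}{\boldsymbol{V}}
\newcommand{\Wb}{\boldsymbol{W}}
\newcommand{\Ub}{\boldsymbol{U}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tH}{\mathsf{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{On the Information Dimension of Nonlinear Functionals\\ of Multivariate Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

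\begin{document}
\maketitle

\begin{abstract}
Geiger and Koch proved that the information dimension rate of a stationary multivariate Gaussian process is the average rank $\beta$ of the derivative of its spectral distribution function. This paper extends their theorem to the output of a nonlinear time-invariant system driven by such a process. The input spectrum is arbitrary, the system may have infinite memory, and the integer part of an output sample is assumed to have finite entropy. If the system is piecewise smooth in the sense of Malliavin calculus, then the information dimension rate of the output exists and equals the asymptotic rank per sample $r$ of the derivative of the system. The identity system gives $r=\beta$. If the pieces have only $s\ge1$ square-integrable derivatives, then the lower and upper information dimension rates lie between $r$ and $r+(\beta-r)/s$, and for every $s$ there are examples attaining either end. Closed forms follow for clipped low-pass Gaussian processes, and for the envelope and phase of zero-mean proper complex Gaussian processes whose spectral density occupies an interval.
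\end{abstract}

\section{Introduction}

R\'enyi's information dimension \cite{Renyi} describes how fast the entropy of a quantized random variable (RV) grows as the quantizer is refined. It governs the rate-distortion function at low distortion, as shown by Kawabata and Dembo \cite{KD}, and it appears in the limits of analog compression found by Wu and Verd\'u \cite{WV}.

Geiger and Koch introduced the corresponding notion for stationary processes, the information dimension rate. In \cite[Th.~2]{GK17} they proved that a multivariate Gaussian process $\{\Xb_t\}$ with spectral distribution function (SDF) $F_{\Xb}$ has information dimension rate
\begin{equation}\label{eq:beta}
 \beta\triangleq\int_{-1/2}^{1/2}\rank\bigl(F'_{\Xb}(\theta)\bigr)\,\diff\theta .
\end{equation}
They later showed that \eqref{eq:beta} is an upper bound for every stationary process with this SDF, that memoryless Lipschitz maps do not increase the rate, and that the rate can be computed from finite blocks under an information-theoretic mixing condition \cite{GK19}. Bandlimited Gaussian processes violate that condition. Charusaie \emph{et al.} \cite{CAR} evaluated the rate for non-Gaussian ARMA processes. For a nonlinear image of a single random vector, it is known under constant-rank assumptions that the information dimension is the rank of the Jacobian; see, e.g., \cite{Xiong}. We know of no such formula for processes with a general spectrum.

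In this work, we pass an arbitrary stationary Gaussian process through a nonlinear time-invariant system, assuming that the integer part of an output sample has finite entropy. Our main result, Theorem~\ref{thm:main}, states that for piecewise smooth systems the information dimension rate of the output equals the \emph{rank rate} $r$ of the derivative of the system. This covers Volterra filters, clippers, running medians, envelope detectors, and smooth functions of finitely many linearly filtered copies of the input. The identity system gives back \cite[Th.~2]{GK17}. If the pieces have only $s\ge1$ derivatives, then $r$ is still a lower bound and the excess is at most $(\beta-r)/s$. This excess can occur, so no finite order of smoothness suffices for equality.

As a side result, we determine the quantized entropy rate of piecewise polynomial systems with finitely many pieces, at every resolution, up to an explicit additive constant. We also evaluate $r$ in two cases where the input spectrum occupies an interval.

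The upper bound is a version of Sard's theorem for processes. Its form is that of Federer's bound $r+(N-r)/s$ on the dimension of the image of the set where a $C^s$ map on $\R^N$ has rank at most $r$ \cite[Th.~3.4.3]{Federer}. We follow Yomdin \cite{Yomdin} in reducing the problem to polynomials by local Taylor approximation. The difficulty is that the block length tends to infinity before the quantizer is refined, so the error in the entropy may grow only linearly in the input \emph{and} output dimensions. Lerario \emph{et al.} \cite[Th.~G]{LRT} control the dependence on the input dimension when the output dimension is fixed. Lemma~\ref{lem:key} controls both, and it involves only the expected log-determinant of the Jacobian. The lower bound sums entropy increments over scales, as in the local entropy averages of Hochman and Shmerkin \cite{HS}.

\section{Notation and Preliminaries}

\subsection{Notation}
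Logarithms are natural. We write $H$, $h$, $I$, and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information, and relative entropy. Further, $\lambda$ is the Lebesgue measure, $\gamma_N$ is the standard Gaussian measure on $\R^N$, and $z^*$ is the complex conjugate of $z$. For a positive integer $m$, let $[\Vb]_m\triangleq\lfloor m\Vb\rfloor/m$ component-wise. For a stationary process $\{\Yb_t\}$, let $\Yb_1^k\triangleq(\Yb_1,\dots,\Yb_k)$ and
\begin{equation}
 H'(\{[\Yb_t]_m\})\triangleq\lim_{k\to\infty}\frac{H([\Yb_1^k]_m)}{k},\qquad
 d(\{\Yb_t\})\triangleq\lim_{m\to\infty}\frac{H'(\{[\Yb_t]_m\})}{\log m}.
\end{equation}
The second limit, if it exists, is the information dimension rate \cite{GK17}. The limits superior and inferior are denoted by $\overline d$ and $\underline d$.

We treat an $n$-tuple $A$ of vectors in a real or complex Hilbert space as a matrix with $n$ rows. Thus $AA^{\tH}$ is its Gram matrix, $\|A\|^2=\tr AA^{\tH}$, and we set
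\begin{equation}
 \ell(A)\triangleq\tfrac12\log\det(I+AA^{\tH}).
\end{equation}
Positive semidefinite matrices satisfy
\begin{equation}\label{eq:subadd}
 \det(I+P+Q)\le\det(I+P)\det(I+Q).
\end{equation}
Together with $(A+B)(A+B)^{\tH}\preceq2AA^{\tH}+2BB^{\tH}$, this gives
\begin{equation}\label{eq:perturb}
 |\ell(A+B)-\ell(A)|\le n+\|B\|^2 .
\end{equation}

\subsection{Functionals of Gaussian Processes}
Throughout, $\{\Xb_t\}$ is a stationary, $L$-variate, real Gaussian process, defined on its sequence space with shift $T$, and $\beta$ is given by \eqref{eq:beta}. Let $\Hs\subset L^2$ be the closed linear span of its centered samples. The shift acts on $\Hs$ as a unitary operator.

We recall some facts from \cite[Ch.~1]{Nualart}. A square-integrable functional $\Theta$ of $\{\Xb_t\}$ has an orthogonal Wiener chaos expansion $\Theta=\sum_{\nu\ge0}\Theta^{(\nu)}$. For real $s\ge1$, the Gaussian Sobolev space $\D^s$ consists of those $\Theta$ for which
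\begin{equation}
 \|\Theta\|_s^2\triangleq\sum_{\nu\ge0}(1+\nu)^s\,\E\bigl[(\Theta^{(\nu)})^2\bigr]<\infty .
\end{equation}
Each $\Theta\in\D^1$ has a Malliavin derivative $\nabla\Theta$, which is a random element of $\Hs$, and $\|\Theta\|_1^2=\E[\Theta^2]+\E\|\nabla\Theta\|^2$. The derivative extends the rule
\[
 \nabla\phi(h_1,\dots,h_n)=\sum_i\partial_i\phi(h_1,\dots,h_n)\,h_i,\qquad h_i\in\Hs .
\]
For integer $s$, the norm $\|\cdot\|_s$ is equivalent to the sum of the $L^2$ norms of the derivatives of order at most $s$. The derivative is local, i.e., $\nabla\Theta=0$ almost surely on $\{\Theta=0\}$ \cite[Prop.~1.3.16]{Nualart}.

\begin{definition}[Piecewise Smoothness]
An $\R^M$-valued functional $\Phi$ is \emph{piecewise of class $\D^s$} if there are a finite or countable measurable partition $\{\Omega_j\}$ and functionals $\Phi_j$ with components $\Phi_{j,i}\in\D^s$ such that $\Phi=\Phi_j$ almost surely on $\Omega_j$. We then set $\nabla\Phi\triangleq\nabla\Phi_j$ on $\Omega_j$. We call $\Phi$ \emph{piecewise smooth} if it is piecewise of class $\D^s$ for every $s$, and \emph{piecewise polynomial of degree $q$} if the pieces can be chosen with $\Phi_{j,i}^{(\nu)}=0$ for all $\nu>q$.
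\end{definition}

By locality, $\nabla\Phi$ does not depend on the choice of pieces. No regularity is asked of the sets $\Omega_j$. Cutoff functions show that $\phi(h_1,\dots,h_n)$ is piecewise smooth whenever $\phi$ is $C^\infty$ on an open set that contains $(h_1,\dots,h_n)$ almost surely. The output of the system $\Phi$ is the stationary process $\Yb_t\triangleq\Phi\circ T^t$.

\section{Rank Rate of Stationary Arrays}

A \emph{stationary array} is a sequence $\{A_t\}$ of random $M$-tuples of vectors in a Hilbert space such that the law of $(A_tA_u^{\tH})_{t,u\in\Z}$ is invariant under $(t,u)\mapsto(t+1,u+1)$. Since the shift is unitary on $\Hs$, the derivatives $\{\nabla\Yb_t\}$ form a stationary array.

\begin{definition}[Rank Rate]
Let $\Gamma_k$ be the Gram matrix of $A_1^k$, and let $\chi_a(x)\triangleq a^2x/(1+a^2x)$. The rank rate of the stationary array $\{A_t\}$ is
\begin{equation}
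 r(\{A_t\})\triangleq\lim_{a\to\infty}\rho(a),\qquad
 \rho(a)\triangleq\lim_{k\to\infty}\frac1k\,\E[\tr\chi_a(\Gamma_k)].
\end{equation}
\end{definition}

As $\chi_a$ is concave, deleting off-diagonal blocks cannot decrease $\tr\chi_a(\Gamma_k)$. Hence the limit over $k$ exists by subadditivity. The limit over $a$ exists by monotonicity and lies in $[0,M]$. The rank rate counts the eigenvalues of $\Gamma_k$ that stay away from zero. The order of the limits matters: the covariance matrices of a bandlimited process are nonsingular, while its rank rate is less than one.

\begin{lem}[Basic Properties]\label{lem:basic}
Let $\{A_t\}$ be a stationary array with rank rate $r$.
\begin{enumerate}
\item[(a)] If $\E\|A_0\|^2<\infty$, then $\Lambda(a)\triangleq\lim_k\E[\ell(aA_1^k)]/k$ exists for all $a>0$. Moreover, $\Lambda(a)/\log a\to r$ as $a\to\infty$, and $\Lambda(a)\le\Lambda(1)+r\log a$ for $a\ge1$.
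\item[(b)] If the scalar process $\{C_t\}$ is jointly stationary with the array, then $r(\{C_tA_t\})=r(\{\mathbf 1\{C_t\ne0\}A_t\})$ and
\[
 r-M\Pr(C_0=0)\le r(\{C_tA_t\})\le\min\{r,\,M\Pr(C_0\neq0)\}.
\]
\item[(c)] If $A_tA_u^{\tH}$ is the autocovariance at lag $t-u$ of a stationary process with SDF $F$, then $\Lambda(a)=\frac12\int\log\det(I+a^2F')\,\diff\theta$ and $r=\int\rank(F')\,\diff\theta$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) We have $\ell(aA_1^k)=\int_0^a\tr\chi_b(\Gamma_k)\,\diff b/b$ and $\E[\tr\chi_b(\Gamma_k)]\le kb^2\E\|A_0\|^2$. Dominated convergence gives $\Lambda(a)=\int_0^a\rho(b)\,\diff b/b$, and $\rho$ increases to $r$.

(b) For $\{0,1\}$-valued $C_t$, the inequalities follow from eigenvalue interlacing. In general, replace $C_tA_t$ and $\mathbf 1\{C_t\ne0\}A_t$ by zero whenever $|C_t|\notin[\varepsilon,1/\varepsilon]$. By the binary case, the resulting change in either rank rate vanishes as $\varepsilon\downarrow0$. After the replacement, the ordered eigenvalues of the two Gram matrices agree up to factors in $[\varepsilon^2,\varepsilon^{-2}]$, so the rank rates coincide.

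(c) The covariance matrices $\Gamma_k$ of a process with SDF $F$ satisfy $\frac1k\log\det\Gamma_k\to\int\log\det F'\,\diff\theta$ \cite[Th.~7.10]{WM}. Apply this to $a$ times the process plus white noise. The formula for $r$ then follows from (a) and dominated convergence.
\end{IEEEproof}

\section{Information Dimension of Nonlinear Functionals}

Two special cases point to the general formula. If $\Yb_t=\Xb_t$, then the Gram matrix of $\nabla\Yb_1^k$ is the covariance matrix of $\Xb_1^k$, and the rank rate is $\beta$ by Lemma~\ref{lem:basic}(c). If the $\Xb_t$ are independent standard Gaussian vectors and $\Yb_t=\phi(\Xb_t)$ with $\phi$ smooth, then the Gram matrix is block diagonal, and the rank rate is the expected rank of the Jacobian $\phi'(\Xb_0)$. The next theorem allows memory and nonlinearity at once.

\begin{thm}\label{thm:main}
Let $\{\Xb_t\}$ be a stationary, $L$-variate Gaussian process with an arbitrary SDF, and let $\beta$ be as in \eqref{eq:beta}. Let $\Yb_t=\Phi\circ T^t$, where $\Phi$ is $\R^M$-valued and piecewise of class $\D^s$ for some real $s\ge1$. Suppose that $H([\Yb_0]_1)<\infty$. Then, with $r\triangleq r(\{\nabla\Yb_t\})$,
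\begin{equation}\label{eq:main}
 r\le\underline d(\{\Yb_t\})\le\overline d(\{\Yb_t\})\le r+\frac{\beta-r}{s}.
\end{equation}
In particular, $r\le\beta$. If $\Phi$ is piecewise smooth, then the information dimension rate exists and
\begin{equation}\label{eq:smooth}
 d(\{\Yb_t\})=r(\{\nabla\Yb_t\}).
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

By \cite[Th.~1]{GK17}, the same statements hold for the rate-distortion dimension. Piecewise smooth systems attain the lower bound in \eqref{eq:main}. The upper bound is attained as well.

\begin{prop}[Sharpness]\label{prop:sharp}
Let $s\ge1$ and $r\ge0$, and let $\beta-r$ be a positive integer. There are $\{\Xb_t\}$ and $\Phi$ as in Theorem~\ref{thm:main}, with these values of $s$, $r$, and $\beta$, such that $d(\{\Yb_t\})=r+(\beta-r)/s$.
\end{prop}

\begin{IEEEproof}
See Appendix~\ref{app:aux}.
\end{IEEEproof}

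For polynomial pieces, \eqref{eq:smooth} has a nonasymptotic form whose error does not depend on the resolution or on the coefficients of the system.

\begin{thm}\label{thm:poly}
In the setting of Theorem~\ref{thm:main}, let $\Phi$ be piecewise polynomial of degree $q\ge1$ with $K<\infty$ pieces. Let $\Lambda$ be the function of Lemma~\ref{lem:basic}(a) for $\{\nabla\Yb_t\}$. Then, for every positive integer $m$,
\begin{equation}
 \bigl|H'(\{[\Yb_t]_m\})-\Lambda(m)\bigr|\le2\log K+(2\beta+4M)\log(4q).
\end{equation}
\end{thm}

\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Both theorems rest on the following finite-dimensional estimate. Its lower half combines a change of variables with B\'ezout's theorem, as Koliander \emph{et al.} \cite{KRDH} did for fading channels. Its upper half bounds a weighted version of Shtarkov's maximum-likelihood integral \cite{Shtarkov}, using the classical identity behind the fact that conormal bundles are Lagrangian.

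\begin{lem}\label{lem:key}
Let $f\colon\R^N\to\R^n$, $N\ge0$, $n\ge1$, be a polynomial map of degree at most $q$, $q\ge1$, with Jacobian $f'$. Let $\Wb\in\R^N$ and $\Vb\in\R^n$ be jointly distributed with finite second moments, and set $\Delta\triangleq\E\|\Vb-f(\Wb)\|^2+(N+3n)\log(4q)$. Then
\begin{equation}\label{eq:key}
 -D(P_{\Wb}\|\gamma_N)-\Delta\le H(\lfloor\Vb\rfloor)-\E[\ell(f'(\Wb))]\le\tfrac12\E\|\Wb\|^2+\Delta .
\end{equation}
\end{lem}

\begin{IEEEproof}
We use B\'ezout's inequality: the number of nondegenerate real solutions of a square polynomial system is at most the product of the degrees \cite[Lemma~11.5.1]{BCR}. For $x\in\R^N$ and $y,u\in\R^n$, define the vectors
\begin{equation}
 \xi\triangleq(x,\;y-f(x)),\qquad\eta\triangleq(f'(x)^{\tT}u,\;u)
\end{equation}
in $\R^{N+n}$. Their entries are polynomials of degree at most $q$ in $(x,y,u)$. Below, $\Ss$ denotes a subset of $\{1,\dots,N+n\}$.

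\emph{Lower bound.} Fix $y$ and regard $\xi$ as a function of $x$. The Cauchy--Binet formula gives
\[
 e^{\ell(f'(x))}=\det(\xi'^{\tT}\xi')^{1/2}\le\sum_{|\Ss|=N}|\det\xi_{\Ss}'| .
\]
By the area formula and B\'ezout's inequality, $\int e^{-\|\xi_{\Ss}\|^2/2}|\det\xi'_{\Ss}|\,\diff x\le q^N(2\pi)^{N/2}$. Hence
\[
 \int\exp\bigl(\ell(f'(x))-\tfrac12\|y-f(x)\|^2\bigr)\,\gamma_N(\diff x)\le2^{N+n}q^N .
\]
Apply the Donsker--Varadhan inequality to the law of $\Wb$ given $\lfloor\Vb\rfloor=y$, and average over $y$. This yields
\[
 I(\Wb;\lfloor\Vb\rfloor)+D(P_{\Wb}\|\gamma_N)\ge\E[\ell(f'(\Wb))]-\tfrac12\E\|\lfloor\Vb\rfloor-f(\Wb)\|^2-\log(2^{N+n}q^N).
\]
The left inequality in \eqref{eq:key} follows because $I(\Wb;\lfloor\Vb\rfloor)\le H(\lfloor\Vb\rfloor)$ and $\frac12\|\lfloor\Vb\rfloor-f(\Wb)\|^2\le n+\|\Vb-f(\Wb)\|^2$.

\emph{Upper bound.} Define the positive, lower semicontinuous function
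\[
 g(y)\triangleq\sup_x\,\exp\bigl(-\tfrac12\|x\|^2-\tfrac12\|y-f(x)\|^2-\ell(f'(x))\bigr).
\]
We shall show that
\begin{equation}\label{eq:shtarkov}
 \int g(y)\,\diff y\le(4q)^{N+2n}.
\end{equation}
To see that this suffices, let $\tilde\Vb$ be $\lfloor\Vb\rfloor$ plus an independent vector that is uniform on $[0,1)^n$. Gibbs' inequality gives
\[
 H(\lfloor\Vb\rfloor)=h(\tilde\Vb)\le-\E[\log g(\tilde\Vb)]+\log\int g(y)\,\diff y .
\]
Choosing $x=\Wb$ in the supremum and using $\frac12\|\tilde\Vb-f(\Wb)\|^2\le n+\|\Vb-f(\Wb)\|^2$ gives the right inequality in \eqref{eq:key}.

To prove \eqref{eq:shtarkov}, let $\Psi(x,y,u)\triangleq\frac12(\|\xi\|^2+\|\eta\|^2)$. Since $e^{-\ell(f'(x))}=(2\pi)^{-n/2}\int e^{-\|\eta\|^2/2}\,\diff u$, we have
\begin{equation}\label{eq:lift}
 \int g(y)\,\diff y\le(2\pi)^{-n/2}\iint\sup_xe^{-\Psi(x,y,u)}\,\diff y\,\diff u .
\end{equation}
By Sard's theorem, the map $\partial_x\Psi\colon\R^{N+2n}\to\R^N$ has a regular value $w$ with $\|w\|\le1/3$. Then $\Sigma\triangleq\{\partial_x\Psi=w\}$ is a smooth manifold of dimension $2n$. For each $(y,u)$, the function $x\mapsto\Psi-w^{\tT}x$ is coercive, so it has a minimizer $\hat x$, and $(\hat x,y,u)\in\Sigma$. From $|w^{\tT}x|\le\frac16+\frac13\Psi$ we get $\Psi(x,y,u)\ge\frac12\Psi(\hat x,y,u)-\frac14$ for all $x$. The area formula for the projection of $\Sigma$ to $(y,u)$ therefore gives
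\begin{equation}\label{eq:onSigma}
 \iint\sup_xe^{-\Psi}\,\diff y\,\diff u\le e^{1/4}\int_\Sigma e^{-\Psi/2}\,\Bigl|\bigwedge_{j=1}^n\diff u_j\wedge\diff y_j\Bigr| .
\end{equation}

We now express this volume form through $\xi$ and $\eta$, which are the variables that $\Psi$ controls. We have
\[
 \sum_i\eta_i\,\diff\xi_i=u^{\tT}f'(x)\,\diff x+u^{\tT}\bigl(\diff y-f'(x)\,\diff x\bigr)=\sum_ju_j\,\diff y_j .
\]
Take the exterior derivative, form the $n$-th exterior power, and divide by $n!$ to obtain
\begin{equation}\label{eq:symplectic}
 \bigwedge_{j=1}^n\diff u_j\wedge\diff y_j=\sum_{|\Ss|=n}\;\bigwedge_{i\in\Ss}\diff\eta_i\wedge\diff\xi_i .
\end{equation}
The term indexed by $\Ss$ is the pullback of the volume form of $\R^{2n}$ under $\pi_{\Ss}\triangleq(\eta_i,\xi_i)_{i\in\Ss}$. A regular point of $\pi_{\Ss}|_\Sigma$ with image $v$ is a nondegenerate solution of the $N+2n$ equations $\partial_x\Psi=w$, $\pi_{\Ss}=v$. For each $v$ there are at most $(2q)^Nq^{2n}$ such points. Since $\Psi/2\ge\|\pi_{\Ss}\|^2/4$, the area formula shows that this term contributes at most $(2q)^Nq^{2n}(4\pi)^n$ to the integral over $\Sigma$. Combining \eqref{eq:lift}--\eqref{eq:symplectic}, we find
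\[
 \int g(y)\,\diff y\le e^{1/4}(2\pi)^{-n/2}\,2^{N+n}(2q)^Nq^{2n}(4\pi)^n=e^{1/4}(4q)^N\bigl(2\sqrt{8\pi}\,q^2\bigr)^n .
\]
As $2e^{1/4}\sqrt{8\pi}<16$, this proves \eqref{eq:shtarkov}.
\end{IEEEproof}

\section{Information Dimension of Clipped Processes}

Theorem~\ref{thm:main} reduces the computation of $d(\{\Yb_t\})$ to a linear problem. We first solve this problem for memoryless maps of low-pass processes.

\begin{cor}\label{cor:clip}
Let $\{X_t\}$ be a stationary, univariate Gaussian process with a power spectral density (PSD) $S$ such that $\{S>0\}=[-b/2,b/2]$ up to a null set, $0<b\le1$. Let $\phi\colon\R\to\R$ be $C^\infty$ outside a closed null set, and suppose that $H([\phi(X_0)]_1)<\infty$. Then
\begin{equation}
 d(\{\phi(X_t)\})=\min\bigl\{b,\;\Pr(\phi'(X_0)\ne0)\bigr\}.
\end{equation}
\end{cor}

\begin{IEEEproof}
Let $C_t\triangleq\mathbf 1\{\phi'(X_t)\neq0\}$ and $p\triangleq\E[C_0]$. For an integrable weight $w\ge0$, let $r[w]$ be the rank rate of the array $\{C_te^{-\imath2\pi t\theta}\}$ in $L^2(w\,\diff\theta)$. Theorem~\ref{thm:main} and Lemma~\ref{lem:basic} give $d(\{\phi(X_t)\})=r[S]\le\min\{b,p\}$.

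Let $\mathcal B\triangleq[-b/2,b/2]$. Since $\mathbf 1_{\mathcal B}\le S/\varepsilon+\mathbf 1\{0<S<\varepsilon\}$ almost everywhere, \eqref{eq:subadd} and Lemma~\ref{lem:basic} yield $r[\mathbf 1_{\mathcal B}]\le r[S]+\lambda(\{0<S<\varepsilon\})$. Letting $\varepsilon\downarrow0$, we see that it suffices to prove $r[\mathbf 1_{\mathcal B}]\ge\min\{b,p\}$.

We use the interpolation theorem of Kahane and Beurling \cite{Kahane,OU}. It states that if $\mathcal T\subset\Z$ satisfies $\lim_k\sup_t|\mathcal T\cap(t,t+k]|/k<b$, then there is a $\kappa>0$ such that every finite Gram matrix of $\{e^{-\imath2\pi t\theta}\}_{t\in\mathcal T}$ in $L^2(\mathcal B)$ has all its eigenvalues at least $\kappa$.

Fix $0<b'<b$ and cut $\Z$ into blocks of length $l$. From each block keep the first $\lfloor b'l\rfloor$ indices with $C_t=1$, or all such indices if there are fewer. The theorem applies to every realization of the resulting set $\mathcal T$. A Gaussian process with a PSD is mixing, so $\mathcal T$ almost surely has density $p_l\triangleq\E[\min\{C_1+\dots+C_l,\lfloor b'l\rfloor\}]/l$. By interlacing, $\tr\chi_a(\Gamma_k)\ge\chi_a(\kappa)\,|\mathcal T\cap[1,k]|$, where $\kappa>0$ is the best constant for $\mathcal T$. Thus $\rho(a)\ge p_l\,\E[\chi_a(\kappa)]$, and $r[\mathbf 1_{\mathcal B}]\ge p_l$. By the ergodic theorem, $p_l\to\min\{p,b'\}$ as $l\to\infty$. Now let $b'\uparrow b$.
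\end{IEEEproof}

For a zero-mean input of this kind, the half-wave rectifier $\phi(x)=\max\{x,0\}$ thus yields $\min\{b,1/2\}$. It erases half of the samples, yet it loses no information dimension if $b\le1/2$.

\section{Information Dimension of Envelope and Phase}

A zero-mean complex process $\{Z_t\}$ is \emph{proper} if $\E[Z_tZ_u]=0$ for all $t,u$. If it is also stationary and Gaussian, then, as a bivariate real process, it has $\beta=2\lambda(\{F_Z'>0\})$ \cite[Cor.~1]{GK17}. The next corollary shows that, when the PSD occupies an interval of length at most $1/2$, the envelope alone carries all of this dimension, and so does the phase.

\begin{cor}\label{cor:env}
Let $\{Z_t\}$ be a stationary, zero-mean, proper complex Gaussian process with positive variance. Then $d(\{|Z_t|\})$ and $d(\{\arg Z_t\})$ exist and are equal. If $\{Z_t\}$ has a PSD $S$ such that $\{S>0\}$ is, up to a null set, an interval of length $b$, then
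\begin{equation}
 d(\{|Z_t|\})=d(\{\arg Z_t\})=\min\{1,2b\}.
\end{equation}
\end{cor}

\begin{IEEEproof}
Let $z_t$ denote $Z_t$ regarded as a fixed vector in the complexification of $\Hs$. For complex sequences $x,y$, let $A_t(x,y)\triangleq x_tz_t+y_tz_t^*$. Properness means that $z_t\perp z_u^*$ for all $t,u$. Hence the Gram matrices of $\{A_t(x,y)\}$ do not change if $x$ or $y$ is multiplied by a constant of modulus one. Since
\[
 \nabla|Z_t|=\frac{A_t(Z^*,Z)}{2|Z_t|},\qquad\nabla\arg Z_t=\frac{A_t(-\imath Z^*,\imath Z)}{2|Z_t|^2},
\]
Theorem~\ref{thm:main} and Lemma~\ref{lem:basic}(b) show that both rates equal $r\triangleq r(\{A_t(Z^*,Z)\})$, and that $r\le\min\{1,\beta\}$.

It remains to prove $r\ge\min\{1,2b\}$ in the interval case. Modulation does not affect the envelope, so we may take the interval to be $[0,b]$ modulo one. Fix $0<\varepsilon<b$. In law, $Z=\sigma V+\sigma W+R$ for some $\sigma>0$ and independent proper Gaussian processes $V,W,R$, where $V$ and $W$ have unit variance and PSDs proportional to $S\mathbf 1_{[0,\varepsilon]}$. For $|\zeta|=1$, the process $\zeta^*\sigma V+\zeta\sigma W+R$ has the same law. Consequently,
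\[
 \ell\Bigl(aA_1^k\bigl(\sigma W^*+\zeta R^*+\zeta^2\sigma V^*,\;\sigma V+\zeta R+\zeta^2\sigma W\bigr)\Bigr)
\]
has expectation $\E[\ell(aA_1^k(Z^*,Z))]$ whenever $|\zeta|=1$. By the Cauchy--Binet formula, this expression is the logarithm of the norm of a vector of polynomials in $\zeta$, so it is subharmonic. Comparing its mean over the unit circle with its value at $\zeta=0$, and using Lemma~\ref{lem:basic}(a), we get $r(\{A_t(W^*,V)\})\le r$. The function $\Lambda_\varepsilon$ of the array $\{A_t(W^*,V)\}$ therefore satisfies
\begin{equation}\label{eq:env}
 \Lambda_\varepsilon(a)\le\Lambda_\varepsilon(1)+r\log a\le\E|Z_0|^2+r\log a,\qquad a\ge1 .
\end{equation}

Only Gram matrices matter, so we may write $z_t=\sum_u\alpha_{t-u}e_u$ and $z_t^*=\sum_u\alpha_{t-u}^*e_u'$. Here $\{e_u,e'_u\}$ is an orthonormal system and the $\alpha_u$ are the Fourier coefficients of $\sqrt S$. Let
\[
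 \tilde A_t\triangleq\sum_u\bigl(\alpha_{t-u}W_u^*e_u+\alpha^*_{t-u}V_ue'_u\bigr).
\]
Since $\E|V_u-V_0|^2\le\min\{4,(2\pi\varepsilon u)^2\}$, the error
\[
 \tau_\varepsilon\triangleq\E\|A_t(W^*,V)-\tilde A_t\|^2=2\sum_u|\alpha_u|^2\,\E|V_u-V_0|^2
\]
vanishes as $\varepsilon\downarrow0$. By the Cauchy--Binet formula again, $e^{2\ell(a\tilde A_1^k)}$ is a sum of monomials in the $|V_u|^2$ and $|W_u|^2$ with nonnegative coefficients. Thus $\ell(a\tilde A_1^k)$ is convex in the logarithms of these variables. By Jensen's inequality, applied first to finite sums over $u$, its expectation does not increase when all of them are replaced by the absolute constant $c\triangleq\exp\E[\log|V_0|^2]>0$. The Gram matrix then becomes the covariance matrix for the PSD $c(S(\theta)+S(-\theta))$. Lemma~\ref{lem:basic}(c), \eqref{eq:perturb}, and \eqref{eq:env} now give
\[
 \frac12\int_{-1/2}^{1/2}\log\bigl(1+ca^2(S(\theta)+S(-\theta))\bigr)\diff\theta\le\E|Z_0|^2+r\log a+1+a^2\tau_\varepsilon .
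\]
Let $\varepsilon\downarrow0$, divide by $\log a$, and let $a\to\infty$. The left side tends to $\min\{1,2b\}$.
\end{IEEEproof}

\section{Conclusion}
The spectral rank formula of Geiger and Koch is the linear case of the identity $d(\{\Yb_t\})=r(\{\nabla\Yb_t\})$. We proved this identity for every piecewise smooth system driven by a stationary Gaussian process, provided that $H([\Yb_0]_1)<\infty$. With only $s\ge1$ derivatives, the information dimension rate can exceed the rank rate $r$ by $(\beta-r)/s$, but not by more. The closed forms in Corollaries~\ref{cor:clip} and~\ref{cor:env} require a PSD that occupies an interval. For other spectra, Theorem~\ref{thm:main} still applies, but we have not evaluated the rank rate.

\appendices
\section{Proof of the Main Result}\label{app:main}

We first reduce Theorem~\ref{thm:main} to finitely many pieces. We then compute the entropy of the quantized output given a noisy observation of the input. Different noise levels yield the two bounds in \eqref{eq:main} and Theorem~\ref{thm:poly}. We abbreviate $H'_m\triangleq H'(\{[\Yb_t]_m\})$.

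\subsection{Restriction to Finitely Many Pieces}
Let $C_0$ be the indicator of $\Omega_1\cup\dots\cup\Omega_{K-1}$. Set $C_t\triangleq C_0\circ T^t$, $\tilde\Yb_t\triangleq C_t\Yb_t$, and $\varepsilon\triangleq\Pr(C_0=0)$. The functional $C_0\Phi$ has $K$ pieces, and $\nabla\tilde\Yb_t=C_t\nabla\Yb_t$. By Lemma~\ref{lem:basic}(b), the two rank rates differ by at most $\varepsilon M$. Conditioning on $C_t$ and $[\Yb_t]_1$ shows that
\[
 H([\tilde\Yb_t]_m\,|\,[\Yb_t]_m)\le\log2,\qquad
 H([\Yb_t]_m\,|\,[\tilde\Yb_t]_m)\le\log2+H([\Yb_0]_1)+\varepsilon M\log m .
\]
So $\overline d$ and $\underline d$ also change by at most $\varepsilon M$. Since $\varepsilon\to0$ as $K\to\infty$, we may assume that $\Phi$ has $K<\infty$ pieces. Then $\Yb_0$ and $\nabla\Yb_0$ are square-integrable. Let $\Lambda$ be the function of Lemma~\ref{lem:basic}(a) for $\{\nabla\Yb_t\}$, and let $J_t$ be the index of the piece in use at time $t$.

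\subsection{Entropy Given a Noisy Observation of the Input}
Fix $0<\delta\le1$ and integers $m,q\ge1$. Let $\Hs_k\subset\Hs$ be the spaces of Lemma~\ref{lem:finite} in Appendix~\ref{app:aux}. Let the components of $\Gb$ form an orthonormal basis of $\Hs_k$. Then $\Gb$ is standard Gaussian in $\R^N$, with $N\le\beta k+o(k)$. We use this basis to identify $\R^N$ with $\Hs_k$. With $\Ub\sim\gamma_N$ independent of $\{\Xb_t\}$, define
\[
 \Gb'\triangleq\sqrt{1-\delta^2}\,\Gb+\delta\Ub,\qquad\Gb''\triangleq\delta\Gb-\sqrt{1-\delta^2}\,\Ub .
\]
These are independent standard Gaussian vectors, and $\Gb=\sqrt{1-\delta^2}\,\Gb'+\delta\Gb''$. Since $I(\{\Xb_t\};\Gb')=I(\Gb;\Gb')=N\log(1/\delta)$, we have
\begin{equation}\label{eq:cost}
 0\le H([\Yb_1^k]_m)-H([\Yb_1^k]_m\,|\,J_1^k,\Gb')\le N\log(1/\delta)+k\log K .
\end{equation}

For $\Theta\in\D^1$, let
\begin{equation}\label{eq:omega}
 \omega_q(\Theta,\delta)\triangleq\sum_{\nu>q}\min\{\nu\delta^2,(\nu\delta^2)^{q+1}\}\,\E\bigl[(\Theta^{(\nu)})^2\bigr],
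\end{equation}
and let $\omega_q(\delta)\triangleq\sum_{j,i}\omega_q(\Phi_{j,i},\delta)$. Conditioning on $\Gb$ is an orthogonal projection that preserves each chaos \cite[Th.~4.9]{Janson}, so it does not increase \eqref{eq:omega}. Apply Lemma~\ref{lem:taylor} in Appendix~\ref{app:aux} to $\E[\Phi_{j,i}\circ T^t\,|\,\Gb]$, and call the result $p_{j,i,t}(\Gb',\Gb'')$.

Set $n\triangleq kM$, and let $f\colon\R^N\to\R^n$ have the components $p_{J_t,i,t}(\Gb',\cdot)$ for $1\le i\le M$ and $1\le t\le k$. This is a polynomial map of degree at most $q$ that is determined by $(J_1^k,\Gb')$. We bound the error of the piece in use by the sum of the errors of all pieces. Lemmas~\ref{lem:finite} and~\ref{lem:taylor} and the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ then give
\begin{equation}\label{eq:approx}
 \E\|\Yb_1^k-f(\Gb'')\|^2+\E\|\delta\nabla\Yb_1^k-f'(\Gb'')\|^2\le4k\,\omega_q(\delta)+o(k).
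\end{equation}

Conditionally on $(J_1^k,\Gb')$, apply Lemma~\ref{lem:key} to the map $mf$ with $\Wb=\Gb''$ and $\Vb=m\Yb_1^k$, and then average. The term $\frac12\E\|\Wb\|^2$ averages to $N/2$. The relative entropy averages to
\[
 I(\Gb'';J_1^k,\Gb')=I(\Gb'';J_1^k\,|\,\Gb')\le k\log K .
\]
Next, use \eqref{eq:perturb} to replace $mf'(\Gb'')$ by $m\delta\nabla\Yb_1^k$. With \eqref{eq:approx}, we obtain
\begin{multline*}
 \bigl|H([\Yb_1^k]_m\,|\,J_1^k,\Gb')-\E[\ell(m\delta\nabla\Yb_1^k)]\bigr|\\
 \le k\log K+\frac N2+n+(N+3n)\log(4q)+4km^2\omega_q(\delta)+o(k).
\end{multline*}
Writing $\mathsf C_q\triangleq\log K+(2\beta+4M)\log(4q)$, we conclude that
\begin{equation}\label{eq:local}
 \limsup_{k\to\infty}\Bigl|\frac1kH([\Yb_1^k]_m\,|\,J_1^k,\Gb')-\Lambda(m\delta)\Bigr|\le\mathsf C_q+4m^2\omega_q(\delta).
\end{equation}
Note that $\Gb'$ depends on $k$ and $\delta$, but not on $m$.

\subsection{The Upper Bound}
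Take $q=\lceil s\rceil$ and $\delta=m^{-1/s}$. Since $\min\{x,x^{q+1}\}\le x^s$ for $x\ge0$, we have $m^2\omega_q(\delta)\le\sum_{j,i}\|\Phi_{j,i}\|_s^2$ for all $m$. By \eqref{eq:cost}, \eqref{eq:local}, and Lemma~\ref{lem:basic}(a),
\[
 H'_m\le\frac\beta s\log m+\Lambda(m^{1-1/s})+O(1)\le\Bigl(r+\frac{\beta-r}s\Bigr)\log m+O(1).
\]
This proves the last inequality in \eqref{eq:main}.

\subsection{The Lower Bound}
Fix an integer $a\ge2$, and take $q=1$ and $\delta=a^{-j}$. Let $Q_j\triangleq[\Yb_1^k]_{a^j}$. As $Q_j$ is a function of $Q_{j+1}$,
\begin{align*}
 H(Q_{j+1})-H(Q_j)&=H(Q_{j+1}\,|\,Q_j)\ge H(Q_{j+1}\,|\,Q_j,J_1^k,\Gb')\\
 &=H(Q_{j+1}\,|\,J_1^k,\Gb')-H(Q_j\,|\,J_1^k,\Gb').
\end{align*}
Applying \eqref{eq:local} with $m=a^{j+1}$ and with $m=a^j$ gives
\[
 H'_{a^{j+1}}-H'_{a^j}\ge\Lambda(a)-\Lambda(1)-2\mathsf C_1-4(a^2+1)\frac{\omega_1(\delta)}{\delta^2}.
\]
Because $\Phi_{j,i}\in\D^1$ for all pieces and components, dominated convergence in \eqref{eq:omega} shows that $\omega_1(\delta)/\delta^2\to0$ as $\delta\downarrow0$. Summing over $j$, we get $\liminf_jH'_{a^j}/j\ge\Lambda(a)-\Lambda(1)-2\mathsf C_1$.

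If $a^j\le m<a^{j+1}$, then a cell of length $1/m$ meets at most two cells of length $a^{-j}$, so $H'_m\ge H'_{a^j}-M\log2$. Therefore
\[
 \underline d(\{\Yb_t\})\ge\frac{\Lambda(a)-\Lambda(1)-2\mathsf C_1}{\log a}.
\]
By Lemma~\ref{lem:basic}(a), the right side tends to $r$ as $a\to\infty$. This proves \eqref{eq:main}. Letting $s\to\infty$ gives \eqref{eq:smooth} and completes the proof of Theorem~\ref{thm:main}.

\subsection{Polynomial Pieces}
Under the hypotheses of Theorem~\ref{thm:poly}, we have $\omega_q(\delta)=0$. Taking $\delta=1$ in \eqref{eq:cost} and \eqref{eq:local} gives $|H'_m-\Lambda(m)|\le\log K+\mathsf C_q$, as claimed.

\section{Auxiliary Results}\label{app:aux}

This appendix contains the two approximation lemmas used above and the example behind Proposition~\ref{prop:sharp}. The first lemma says that about $\beta k$ Gaussian coordinates describe $k$ output samples.

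\begin{lem}\label{lem:finite}
There are subspaces $\Hs_k\subset\Hs$ with $\dim\Hs_k\le\beta k+o(k)$ such that, for every $\Theta\in\D^1$,
\begin{equation}\label{eq:finite}
 \sum_{t=1}^k\bigl\|\Theta\circ T^t-\E[\Theta\circ T^t\,|\,\Hs_k]\bigr\|_1^2=o(k).
\end{equation}
\end{lem}

\begin{IEEEproof}
The covariance matrix $\Gamma_k$ of $\Xb_1^k$ has at most $\tr\chi_a(\Gamma_k)/\chi_a(\varepsilon)$ eigenvalues above $\varepsilon$, for every $a>0$. By Lemma~\ref{lem:basic}(c), their number is at most $\beta k+o(k)$ for each fixed $\varepsilon>0$. The same then holds along some sequence $\varepsilon_k\downarrow0$. Let $\Hs_k$ be spanned by the centered principal components of $\Xb_1^k$ with variance above $\varepsilon_k$, and let $\Pi_k$ be the projection onto $\Hs_k$. The discarded eigenvalues sum to at most $kL\varepsilon_k$. Hence every fixed centered sample $h$ satisfies
\begin{equation}\label{eq:linear}
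 \sum_{t=1}^k\|(I-\Pi_k)(h\circ T^t)\|^2\le kL\varepsilon_k+O(1)=o(k).
\end{equation}

In $\D^1$, the shift is an isometry, conditioning on $\Hs_k$ is an orthogonal projection, and polynomials in finitely many samples are dense. It thus suffices to treat a product $\Theta=h_1\cdots h_\nu$ of centered samples. For such $\Theta$, the $t$-th term of \eqref{eq:finite} is at most
\[
 (1+\nu)\,\E\Bigl|\prod_i(h_i\circ T^t)-\prod_i\Pi_k(h_i\circ T^t)\Bigr|^2\le c\sum_i\|(I-\Pi_k)(h_i\circ T^t)\|^2,
\]
where $c$ depends only on $\Theta$. The last step uses telescoping, H\"older's inequality, and the equivalence of Gaussian moments. Now apply \eqref{eq:linear}.
\end{IEEEproof}

\begin{lem}\label{lem:taylor}
Let $\Gb=\sqrt{1-\delta^2}\,\Gb'+\delta\Gb''$ with independent $\Gb',\Gb''\sim\gamma_N$. Let $\Theta\in\D^1$ be a function of $\Gb$, and let $q\ge1$ be an integer. There is a polynomial $p(\Gb',\Gb'')$ of degree at most $q$ in $\Gb''$, with coefficients that are square-integrable functions of $\Gb'$, such that
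\begin{equation}\label{eq:taylor}
 \E|\Theta-p|^2+\E\|\delta\nabla\Theta-\partial_{\Gb''}p\|^2\le2\,\omega_q(\Theta,\delta).
\end{equation}
\end{lem}

\begin{IEEEproof}
Expand $\Theta^{(\nu)}$ in Hermite polynomials of $(\Gb',\Gb'')$, and let $\Theta^{(\nu,l)}$ collect the terms of degree $l$ in $\Gb''$. These components are mutually orthogonal. Replacing $\Gb''$ by a $\varrho$-correlated copy replaces $\Gb$ by a $(1-\delta^2+\varrho\delta^2)$-correlated copy. Computing the resulting correlation of $\Theta^{(\nu)}$ in both ways gives
\[
 \sum_l\varrho^l\,\E[(\Theta^{(\nu,l)})^2]=(1-\delta^2+\varrho\delta^2)^\nu\,\E[(\Theta^{(\nu)})^2].
\]
So $\E[(\Theta^{(\nu,l)})^2]=\Pr(B_\nu=l)\,\E[(\Theta^{(\nu)})^2]$, where $B_\nu$ is binomial with parameters $\nu$ and $\delta^2$.

Let $p\triangleq\sum_{l\le q}\sum_\nu\Theta^{(\nu,l)}$. Since $\partial_{\Gb''}\Theta=\delta\nabla\Theta$, the left side of \eqref{eq:taylor} equals
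\[
 \sum_{\nu>q}\E\bigl[(1+B_\nu)\mathbf 1\{B_\nu>q\}\bigr]\,\E[(\Theta^{(\nu)})^2].
\]
The RV $(1+B_\nu)\mathbf 1\{B_\nu>q\}$ is bounded both by $2B_\nu$ and by $2B_\nu(B_\nu-1)\cdots(B_\nu-q)$. The means of these bounds are at most $2\nu\delta^2$ and $2(\nu\delta^2)^{q+1}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:sharp}]
Let $G$ be standard Gaussian, and let $V$ be the uniform RV obtained by applying the Gaussian distribution function to $G$. Let $b_n(v)$ be the $n$-th binary digit of $v$ after the point. Define
\[
 \psi(G)\triangleq\sum_{n\ge1}c_nb_n(V),\qquad c_n\triangleq2^{-sn}n^{-2s-2}.
\]
We have $\sum_{l>n}c_l\le c_n\,n/(n+1)$. If $c_n\le1/m$, then the first $n$ digits leave at most two values for $[\psi(G)]_m$. If $c_n/(n+1)\ge1/m$, then $[\psi(G)]_m$ determines the first $n$ digits. Both thresholds occur at $n\sim(\log_2m)/s$. Hence $H([\psi(G)]_m)/\log m\to1/s$.

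For a positive integer $j$, let $b_{n,j}$ be the convolution of $b_n$ with a mollifier of radius $2^{-n}n^{-2}/j$. Then $\Pr(b_{n,j}(V)\ne b_n(V))\le2/(jn^2)$. For fixed $j$ and $l$, the $l$-th derivative of $b_{n,j}(V)$ with respect to $G$ is $O((2^nn^2)^l)$. Interpolating between integer orders by H\"older's inequality gives $\|b_{n,j}(V)\|_s=O((2^nn^2)^s)$. So the series $\psi_j\triangleq\sum_nc_nb_{n,j}(V)$ converges in $\D^s$.

With probability at least $1-4/j$, we have $b_{n,j}(V)=b_n(V)\in\{0,1\}$ for all $n$. On this event $\psi_j=\psi(G)$, and $\nabla\psi_j=0$ by locality. Letting $j$ range over all positive integers shows that $\psi(G)$ is piecewise of class $\D^s$ with derivative zero.

Finally, let $\{\Xb_t\}$ consist of a Gaussian process for which the integral in \eqref{eq:beta} equals $r$, together with $\beta-r$ standard white Gaussian processes, all independent. Let $\Phi$ leave the first process unchanged and apply $\psi$ to each of the others. Then $r(\{\nabla\Yb_t\})=r$. Entropy rates of independent processes add, so $d(\{\Yb_t\})=r+(\beta-r)/s$.
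\end{IEEEproof}

\end{document}
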